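\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=1.1in]{geometry}

\newtheorem{prp}{Proposition}
\newtheorem{lem}[prp]{Lemma}
\newtheorem{thm}[prp]{Theorem}
\newenvironment{prf}{\begin{trivlist}\item[]\emph{Proof.}\ }{\hfill$\Box$\end{trivlist}}
\newenvironment{rem}{\begin{trivlist}\item[]\emph{Remarks.}\ }{\end{trivlist}}
\def\DDD{\hfill$\Diamond$}
\def\OPT{\mathrm{OPT}}
\def\rk{\mathrm{rk}}
\def\E{\mathrm{E}}
\def\Prob{\mathrm{P}}
\def\ssN{^{(N)}}

\title{Hydrodynamic limit of optimal list update\\
and an approximation scheme for the offline problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
ABSTRACT
\end{center}

We study the least cost of serving a known sequence of requests in a
self-organizing list, in the standard model of Sleator and Tarjan.
This cost is NP-hard to compute, and the best approximation ratio we are aware
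of is $8/5$. We give a deterministic polynomial-time approximation scheme.
For any $m$ requests to $N$ items, it finds the optimal cost within a factor
$1+\varepsilon$ in time $C(\varepsilon)(N+m\log N)$, and a corresponding schedule
in time $C(\varepsilon)mN$, where $C(\varepsilon)$ is triply exponential in
$1/\varepsilon$. The proof separates the scales of the problem along the
move-to-front list and treats each scale as a fluid.
For independent Poisson requests, we also prove that the optimal cost has a
hydrodynamic limit given by a variational formula. Here we assume convergence of
the initial profile and a moment condition on the rates, which holds for Pareto
laws of index $b>1/2$.

\section{Introduction.}

A self-organizing list keeps $N$ items in a linear order. Items are requested one
at a time, and a request for the item in position $k$ costs $k$.
The {\it move-to-front} (MTF) rule puts each requested item at the top.
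Since \cite{Tsetlin,McCabe}, a central question has been how the cost of such a
rule compares with the least possible cost.

For independent requests, the usual benchmark is the static list sorted by
decreasing request probability. The stationary mean cost of MTF is within a
factor $2$ of this benchmark \cite{BK}, and in fact within $\pi/2$ \cite{CHS}.
The transposition rule is now known to be within an additive constant of it, both
at stationarity \cite{Coester} and after polynomially many requests
\cite{Mizgerd}. K.~Hattori and T.~Hattori \cite{HH} make the comparison for MTF in
the limit $N\to\infty$; see also \cite{BF}. They view the list as an
incompressible fluid, described by the joint distribution of request rate and
scaled position, and they express the costs of MTF and of the best static list
through the limiting distribution of the rates.

A static list is in general not the cheapest way to serve a given sequence.
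Sleator and Tarjan \cite{ST} introduced the {\it offline optimum} $\OPT$. This is
the least total cost when all requests are known in advance, a requested item may
be moved forward for free, and any other exchange of neighbours costs $1$.
They proved that MTF pays at most $2\,\OPT$ on every sequence, and $\OPT$ has been
the benchmark of competitive analysis since then.

Much less is known about $\OPT$ itself. The known exact algorithms take time at
least exponential in $N$ \cite{RW}, and Amb\"uhl \cite{Amb} proved that the problem
is NP-hard. As far as we know, the best ratio achieved in polynomial time has
been $8/5$, by the randomized algorithm of Albers, von Stengel and Werchner
\cite{ASW}. That algorithm is online, that is, it makes no use of future requests,
and no online algorithm has a ratio below $3/2$ \cite{Teia}.
For independent requests, we know of no limit theorem for $\OPT$ corresponding to
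the formulas of \cite{HH}.

In this paper we carry the fluid description over from MTF to the offline optimum.
Our main result, Theorem~\ref{t:ptas}, needs no assumption on the requests:
for each fixed $\varepsilon>0$, a schedule of cost at most $(1+\varepsilon)\OPT$
can be found in time $O(mN)$, where $m$ is the number of requests, and an estimate
of $\OPT$ of the same accuracy in time $O(N+m\log N)$. The implied constants are
triply exponential in $1/\varepsilon$, so the scheme is not a practical one.

Theorem~\ref{t:hdl} concerns independent Poisson requests during a time $T$.
If the initial profile converges and the rates satisfy a moment condition, then
\[
\lim_{N\to\infty}\frac{\OPT}{N^2}
=\inf_Y \E\Bigl[\,\sum_{t\in\xi}\mathbf 1\{Y'_t<Y_t\}
+\frac12\,\sharp\{\mbox{sign changes of }Y-Y'\}\Bigr].
\]
Here $\xi$ is the set of request times of a typical item, $Y$ is a priority that
the item chooses knowing its own requests but not those of the others, and $Y'$ is
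an independent copy of $Y$.

The proof of Theorem~\ref{t:ptas} has two parts. First, for $L$ items and $O(L)$
requests, the optimal cost is determined, up to a small multiple of $L^2$, by the
empirical distribution of coarse request patterns. An error of this size is too
large when most requests are served near the top of the list. The second part
removes this difficulty. It splits an arbitrary instance into independent
instances, one for each range of positions, and bounds the loss by the numbers of
misses of least-recently-used (LRU) caches.

Several ingredients have well-known sources. Counting the cost pair by pair goes
back to Bentley and McGeoch \cite{BM}, and the nesting of LRU caches to Mattson et
al.\ \cite{Mattson}. Our choice of cuts is the shifting argument of \cite{HM,Baker}.
Additive approximation of dense ordering problems by means of blocks appears in
\cite{AFK,FK}. For feedback arc sets in tournaments, Kenyon-Mathieu and Schudy
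\cite{KS} turned an additive scheme into a multiplicative one by decomposing along
an approximate solution. Our overall plan resembles theirs, but the decomposition
is different, since here the order changes with time and items travel between
scales.

Section~\ref{s:2} defines the problem and states the results.
Section~\ref{s:3} gives the fluid description at one scale.
In Section~\ref{s:4} we separate the scales and prove Theorem~\ref{t:ptas}.
In Section~\ref{s:5} we prove Theorem~\ref{t:hdl} and compare it with the formulas
for static lists and for MTF.

\section{List update problem and main results.}
\label{s:2}

For a linear order $\pi$ of a finite set, the {\it rank} $\rk_\pi(x)$ is the number
of elements that precede $x$. For two orders, $d(\pi,\pi')$ is the number of pairs
of common elements that they order differently. If the underlying sets agree, this
is the least number of exchanges of neighbours that turns $\pi$ into $\pi'$.

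An instance consists of an initial order $\pi_0$ of $N\ge2$ items and requests
$r_1,\dots,r_m$, $m\ge1$. Finding an item in position $k$ and then moving it for
free to position $k'\le k$ costs the same as paying for the move first and then
finding it in position $k'$. Free moves may therefore be used or omitted as
convenient \cite{RW}, and
\begin{equation}\label{e:opt}
\OPT=m+\min_{\pi_1,\dots,\pi_m}\sum_{t=1}^m
\bigl(d(\pi_{t-1},\pi_t)+\rk_{\pi_t}(r_t)\bigr).
\end{equation}
We call $(\pi_t)$ a {\it schedule}. Running times refer to a random access machine
with words of length $O(\log(mN))$.

\begin{thm}\label{t:ptas}
There is a deterministic algorithm which, given an instance and
$0<\varepsilon\le1$, computes a number $V$ with
\[
\OPT\le V\le \OPT+\varepsilon\,(\OPT-m)
\]
in time $C(\varepsilon)(N+m\log N)$, and a schedule of cost at most $V$ in time
$C(\varepsilon)mN$. Here $C(\varepsilon)=\exp\exp\exp(O(1/\varepsilon))$.
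\DDD\end{thm}

\begin{rem}
(i) The quantity $\OPT-m$ is the optimum in the partial cost model, where position
$k$ costs $k-1$. The theorem thus gives an approximation scheme for that model too.

(ii) $\OPT$ is an integer not exceeding $mN$, so a scheme with running time
polynomial in $1/\varepsilon$ as well would compute it exactly in polynomial time.
By \cite{Amb} there is no such scheme unless $\mathrm P=\mathrm{NP}$.
\end{rem}

For the second result we use the setting of \cite{HH}. Item $i$ is requested at the
points of a Poisson process of rate $w\ssN_i>0$, independently of the other items.
Let $\OPT_N(T)$ be the optimum for the requests in $(0,T]$, from a deterministic
initial order $\pi_0$. We assume that
\begin{equation}\label{e:mu0}
\mu\ssN_0:=\frac1N\sum_{i=1}^N\delta_{(w\ssN_i,\ \rk_{\pi_0}(i)/N)}\ \to\ \mu_0
\quad\mbox{weakly},
\end{equation}
for a probability measure $\mu_0$ on $[0,\infty)\times[0,1]$. Its second marginal
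is then uniform. Writing $\lambda\ssN$ and $\lambda$ for the first marginals, we
also assume that
\begin{equation}\label{e:moment}
\iint (w\wedge w')\,\lambda\ssN(dw)\lambda\ssN(dw')\ \to\
\iint (w\wedge w')\,\lambda(dw)\lambda(dw')<\infty .
\end{equation}
The mean of $\lambda$ may be infinite.

Let $(W,Y_{0-})$ have law $\mu_0$, and given this pair let $\xi$ be a Poisson
process of rate $W$ on $(0,T]$. A {\it priority rule} is a random right-continuous
step function $Y:[0,T]\to\mathbb R$, which may depend on $(W,Y_{0-},\xi)$ and on
further randomness. A prime denotes an independent copy of all these variables,
and we require that almost surely $Y_t\ne Y'_t$ for all $t$. The cost of the rule is
\begin{equation}\label{e:rulecost}
\mathcal C(Y)=\E\Bigl[\,\sum_{t\in\xi}\mathbf 1\{Y'_t<Y_t\}
+\frac12\,\sharp\{t\in[0,T]\mid (Y_t-Y'_t)(Y_{t-}-Y'_{t-})<0\}\Bigr],
\end{equation}
and we put $J(T)=\inf_Y\mathcal C(Y)$. One should think of the list as sorted by
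increasing $Y_t$. For example, MTF is the rule in which $Y_t$ equals $Y_{0-}$ before
the first request, and minus the time of the latest request afterwards.

\begin{thm}\label{t:hdl}
Assume \eqref{e:mu0} and \eqref{e:moment}.
\begin{enumerate}
\item[(i)] For each $T>0$, $N^{-2}\,\OPT_N(T)\to J(T)$ in $L^1$.
\item[(ii)] There is a constant $\kappa(\lambda)$, depending only on $\lambda$, with
$|J(T)-\kappa(\lambda)T|\le\frac12$ for all $T$. For every sequence $T_N\to\infty$,
$\OPT_N(T_N)/(N^2T_N)\to\kappa(\lambda)$ in $L^1$.
\DDD
\end{enumerate}
\end{thm}

\section{Coarse-grained description of a list.}
\label{s:3}

\subsection{Open lists.}

The instances produced in Section~\ref{s:4} gain and lose items, so we work with a
slightly more general problem. An {\it open list} consists of a finite set of
{\it particles} with an initial order $\pi_0$, and a sequence of $M$ {\it operations}.
Each operation inserts a new particle, deletes a present particle, or requests a
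present particle. A schedule chooses, for each $n=1,\dots,M$, an order $\pi_n$ of the
particles present after the $n$th operation. It pays $d(\pi_{n-1},\pi_n)$, and also
$\rk_{\pi_n}(x)$ if that operation is a request for $x$. Thus insertions and deletions
are free, at any position.

Let $F$ be the least total cost. By the triangle inequality, allowing further paid
rearrangements between operations does not change $F$. If at most $L$ particles are
present at any time, then $F\le LM$, as we see by never rearranging. An instance of
Section~\ref{s:2} is an open list with $F=\OPT-m$.

\subsection{Cost in terms of the positions at a few times.}

Divide the operations into $S$ consecutive {\it slots}, each with at most $g$
operations. {\it Checkpoint} $s$ is the end of slot $s$, and checkpoint $0$ is the
start. A particle is {\it active} in a slot if some operation of the slot concerns it.
It is {\it silent} if it is present throughout the slot and not active. Let
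$c_s(x)\in\{0,1,2\}$ be the number of requests for $x$ in slot $s$, truncated at $2$,
and put
\[
\phi_0(u,v)=0,\qquad \phi_1(u,v)=u\vee v,\qquad \phi_2(u,v)=u+v.
\]
Let $\sigma=(\sigma_0,\dots,\sigma_S)$, with $\sigma_0=\pi_0$, be orders of the
particles present at the checkpoints. Let $I_s$ be the number of pairs of particles,
both silent in slot $s$, that $\sigma_{s-1}$ and $\sigma_s$ order differently. Giving
rank $0$ to absent particles, define
\begin{equation}\label{e:Phi}
\Phi(\sigma)=\sum_{s=1}^S\Bigl(I_s+\sum_x
\phi_{c_s(x)}\bigl(\rk_{\sigma_{s-1}}(x),\rk_{\sigma_s}(x)\bigr)\Bigr).
\end{equation}
This does not depend on the order of the operations within a slot.

\begin{lem}\label{l:slot}
\begin{enumerate}
\item[(i)] If $\sigma$ consists of the orders of an optimal schedule at the
checkpoints, then $\Phi(\sigma)\le F+2Sg^2$.
\item[(ii)] From any $\sigma$ one can construct a schedule of cost at most
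$\Phi(\sigma)+2g\sqrt{S\,\Phi(\sigma)}+2Sg^2$.
\DDD
\end{enumerate}
\end{lem}

\begin{prf}
Each unit of cost belongs to a pair of particles: the two that are exchanged, or the
requested particle and one of its predecessors. Fix a slot $s$. For an active particle
$x$, let $c=c_s(x)$, and let $u$ and $v$ be the numbers of silent particles that precede
$x$ in $\sigma_{s-1}$ and in $\sigma_s$, with the value $0$ if $x$ is absent. There are at
most $g$ active particles, so the two ranks of $x$ in \eqref{e:Phi} lie in $[u,u+g]$ and
$[v,v+g]$.

(i) Pairs of silent particles cost at least $I_s$ during the slot. Suppose $c\ge1$.
A silent particle that precedes $x$ at the start of the slot is exchanged with $x$ before
the first search for $x$, or is counted in that search. A silent particle that precedes $x$
at the end is counted in the last search for $x$, or is exchanged with $x$ afterwards. We
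have found $u$ units and $v$ units of cost, and the two families are disjoint if $c=2$.
Hence the pairs of $x$ with silent particles cost at least $\phi_c(u,v)$. Replacing $u,v$
by the ranks adds at most $2g$ for each active particle.

(ii) Start the slot in the order $\sigma_{s-1}$. For an active $x$, put $z=v$, $z=u\wedge v$
or $z=0$, according as $c=0$, $1$ or $2$. If $x$ is inserted during the slot, insert it
behind exactly $z$ silent particles. If $x$ is present at the start and $c\ge1$, then just
before its first search move it forward until exactly $z$ silent particles precede it.
Make no other move until the end of the slot, and then rearrange the list into $\sigma_s$.

Pairs of silent particles cost $I_s$. Pairs of active particles cost at most $g$ for each
request and $g^2/2$ at the end, hence at most $2g^2$ in all. Before the final
rearrangement, the pairs of $x$ with silent particles cost $0$ if $c=0$, and $u$ if $c\ge1$.

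Suppose that $x$ is present at the end. Let $P$ and $Q$ be its sets of silent predecessors
before and after the final rearrangement, so that $|P|=z\le v=|Q|$. Every pair in
$(P\setminus Q)\times(Q\setminus P)$ is counted in $I_s$, and
$|P\setminus Q|\le|Q\setminus P|$. Therefore the number of silent particles exchanged with
$x$ at the end is
\[
|P\triangle Q|=v-z+2|P\setminus Q|\le v-z+2\sqrt{I_s}.
\]
If $x$ is absent at the end, then $v=z=0$ and there is nothing more to pay. In every case
the pairs of $x$ with silent particles cost at most $\phi_c(u,v)+2\sqrt{I_s}$. Sum over
$x$ and $s$, and use the monotonicity of $\phi_c$ and
$\sum_s\sqrt{I_s}\le\sqrt{S\,\Phi(\sigma)}$.
\end{prf}

\subsection{Approximation with an additive error.}

\begin{prp}\label{p:add}
Let $0<\delta\le1/2$. Given an open list with $M\ge1$ operations and at most $L$ particles
present at any time, one can compute a number $\hat F$ with
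$F\le\hat F\le F+\delta LM$ in time $C_\delta(L+M)$, and a schedule of cost at most
$\hat F$ in time $C_\delta LM$. Here $C_\delta=\exp\exp(\delta^{-O(1)})$.
\DDD\end{prp}

\begin{prf}
Put $p=\lceil66/\delta\rceil$ and $n_*=(6p^3)^{p^3+1}$. If $L\le p^3n_*$, solve the problem
exactly, as a shortest path problem with at most $L!$ states after each operation.
Otherwise increase $L$ to a multiple of $p^3n_*$. This at most doubles $L$, so it suffices
to obtain the error $33LM/p$ with the new $L$. Define the integers
\[
g=L/p^2,\qquad h=L/p^3,\qquad \nu=h/n_* .
\]

{\it Few operations.} Suppose $M<g$, and regard all operations as one slot. Let $R$ be the
sum of the initial ranks of the requested particles, and $R'$ the sum of their numbers $u$
of initial silent predecessors. Then $R'\le R\le R'+M^2$, and $F\ge R'$ by the proof of
Lemma~\ref{l:slot}(i). Putting every inserted or requested particle at the top costs at
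most $R'+M^2$. So $\hat F=R+M^2$ has error at most $2M^2\le2LM/p^2$.

{\it Epochs.} Suppose $M\ge g$. Divide the operations into slots of $g$ operations, and the
slots into {\it epochs} of $p^3$ slots; the last slot and the last epoch may be shorter.
There are at most $2M/g$ slots. At the start of each epoch except the first, reset the
list to an order fixed in advance, say the order of creation of the particles. There are
at most $M/(pL)$ resets, and together they cost at most $LM/(2p)$. Each epoch $e$ is now an
open list, with an optimum $F_e$. Changing the initial order changes an optimum by at most
$L^2/2$, so
\begin{equation}\label{e:epochs}
\sum_eF_e\le F+\frac{LM}{2p}.
\end{equation}

{\it Labels.} Fix an epoch. It has $S\le p^3$ slots and involves at most $(p+1)L$ particles.
Put $b_0(x)=\lfloor\rk_{\sigma_0}(x)/h\rfloor$. A {\it labelling} $b$ gives each particle a
vector $(b_1(x),\dots,b_S(x))\in\{0,\dots,p^3-1\}^S$. Define $\Psi(b)$ by making two
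replacements in \eqref{e:Phi}. The rank of a particle $x$ present at checkpoint $s$ becomes
the number of present $y$ with $b_s(y)\le b_s(x)$. The term $I_s$ becomes the number of
silent pairs $\{x,y\}$ with
\[
(b_{s-1}(x)-b_{s-1}(y))\,(b_s(x)-b_s(y))\le0 .
\]
If each $\sigma_s$ sorts the particles by $b_s$, with ties broken in any way, then
$\Phi(\sigma)\le\Psi(b)$. Conversely, given $\sigma$, put
$b_s(x)=\lfloor\rk_{\sigma_s}(x)/h\rfloor$. Each rank is then overestimated by at most $h$,
and at most $Lh/2$ pairs are tied at each checkpoint. Hence
$\Psi(b)\le\Phi(\sigma)+3SLh$.

{\it Empirical distribution.} The {\it type} of a particle consists of $b_0(x)$, the set of
checkpoints at which it is present, and $c_1(x),\dots,c_S(x)$. It determines the slots in
which the particle is silent. Therefore $\Psi(b)$ depends only on the table that counts the
particles of each type and each label vector. The table has at most $n_*$ entries, and
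$\Psi$ can be evaluated from it in time polynomial in $n_*$.

Call a table {\it rounded} if all entries with a non-zero label vector are multiples of
$\nu$. Any table can be made rounded by giving the zero vector to at most $n_*\nu=h$
particles. Changing the vector of one particle changes the contribution of a slot to $\Psi$
by at most $L+2L+2g\le5L$. The three terms account for the silent pairs, the particle's own
$\phi$ term, and the other $\phi$ terms. So, by Lemma~\ref{l:slot}(i), the least value
$\Psi^*$ over the rounded tables with the given numbers of particles of each type satisfies
\[
\Psi^*\le F_e+2Sg^2+8SLh\le F_e+10\,SgL/p .
\]
There are at most $(1+(p+1)p^3n_*)^{n_*}$ such tables, and we find $\Psi^*$ by trying them
all.

Assign labels according to a minimizing table, sort by them, and apply
Lemma~\ref{l:slot}(ii). Since $F_e\le SgL$, we have $\Psi^*\le6SgL$. As $\sqrt{gL}=L/p$, the
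resulting schedule for the epoch costs at most
\[
\hat F_e:=\Psi^*+6\,SgL/p\ \le\ F_e+16\,SgL/p .
\]
Put $\hat F=\sum_e\hat F_e+LM/(2p)$. This bounds the cost of the whole schedule, resets
included, and \eqref{e:epochs} gives $\hat F\le F+33LM/p$.

Counting the types takes time $C_\delta(L+M)$ in all, and the enumeration takes time
$C_\delta$ for each epoch. To write out the schedule, carry out each rearrangement by
insertion sort. This takes time $O(L)$ plus a constant for each exchange, and there are at
most $\hat F=O(LM)$ exchanges.
\end{prf}

\section{Separation of scales along the move-to-front list.}
\label{s:4}

\subsection{Layers.}

Fix an instance and run MTF on it from $\pi_0$. {\it Step} $t$ serves $r_t$, and {\it time} $t$
is the moment after this step. Let $D_t$ be the position of $r_t$ in the MTF list at time
$t-1$. We need the Sleator--Tarjan inequality \cite{ST} in the form
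\begin{equation}\label{e:ST}
\sum_{t=1}^m(D_t-1)\le2\,(\OPT-m).
\end{equation}
It follows by summation from the fact that, in step $t$, the distance $d$ between the MTF
list and any schedule increases by at most
$d(\pi_{t-1},\pi_t)+2\,\rk_{\pi_t}(r_t)-(D_t-1)$.

For $k\ge1$ let $\Lambda^k_t$ be the set of the first $k\wedge N$ items of the MTF list at time
$t$. This is the content of an LRU cache of size $k$. A {\it stay} of $x$ in $\Lambda^k$ is a
maximal interval of times in $\{0,\dots,m\}$ during which $x\in\Lambda^k_t$. Every stay begins
at time $0$ or with a request for $x$. Call it {\it idle} if it does not contain time $0$ and
contains only one request for $x$. Define
\[
A^k_t=\{x\in\Lambda^k_t\mid\mbox{the stay of $x$ in $\Lambda^k$ that contains $t$ is not idle}\},
\qquad A^0_t=\emptyset .
\]
The reason for leaving out idle stays is that a good schedule may keep an item deep in the
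list after an isolated request. Bringing it to the top and back would change the cost at
leading order.

A stay in $\Lambda^k$ lies inside a stay in $\Lambda^{k'}$ when $k\le k'$, so
$A^k_t\subset A^{k'}_t$. Also $A^k_0=\Lambda^k_0$, and $A^k_t$ contains all items if $k\ge N$.
The definitions give the following description of step $t$.
\begin{itemize}
\item If $D_t\le k$, then $\Lambda^k_t=\Lambda^k_{t-1}$ and $r_t\in A^k_{t-1}=A^k_t$.
\item If $D_t>k$, then $r_t\notin A^k_{t-1}$. Only $r_t$ can enter $A^k$, and only the item that
passes from position $k$ to position $k+1$ of the MTF list can leave it.
\end{itemize}

Fix integers $0=k_0<k_1<k_2<\cdots$. For $i\ge0$, {\it layer} $i$ at time $t$ is the set
$A^{k_{i+1}}_t\setminus A^{k_i}_t$. The layers partition the items, and at time $0$ they are
consecutive segments of $\pi_0$. Let $j=j(t)$ be defined by $k_j<D_t\le k_{j+1}$. Then $r_t$ is
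in layer $j$ at time $t-1$, and in a layer $j'\le j$ at time $t$. Any other item that changes
layer in step $t$ leaves $A^{k_i}$ for some $1\le i\le j$. Its MTF position goes from $k_i$ to
$k_i+1$, so it passes from layer $i-1$ to layer $i$.

We make each layer an open list, with the initial order induced by $\pi_0$. Step $t$ generates
the following operations, in this order.
\begin{enumerate}
\item[(a)] Request $r_t$ in layer $j$.
\item[(b)] If $j'<j$, delete $r_t$ from layer $j$ and insert it in layer $j'$.
\item[(c)] For each $i=1,\dots,j$ such that an item $z$ leaves $A^{k_i}$, delete $z$ from layer
$i-1$, insert it in layer $i$, and request it there. We call this request {\it artificial}.
\end{enumerate}
An item that returns to a layer counts as a new particle. During step $t$ each item is in
its old layer or its new one, so
\begin{equation}\label{e:contained}
\mbox{layer $i$}\ \subset\ \Lambda^{k_{i+1}}_{t-1}\cup\Lambda^{k_{i+1}}_t
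\quad\mbox{throughout step $t$.}
\end{equation}
In particular, layer $i$ never has more than $k_{i+1}+1$ particles. The number $M_i$ of its
operations satisfies
\begin{equation}\label{e:Mi}
M_i\le4\,\sharp\{t\mid D_t>k_i\}.
\end{equation}
These open lists depend only on the instance and on $(k_i)$, and not on a schedule.

\subsection{Decomposition of the optimal cost.}

Let $F_i$ be the optimum of layer $i$, and put
\[
B=\sum_{i\ge1}k_i\,\sharp\{t\mid D_t>k_i\}=\sum_{t=1}^m\sum_{i=1}^{j(t)}k_i .
\]
Thus $B$ charges $k_i$ for each miss of the LRU cache of size $k_i$.

\begin{prp}\label{p:dec}
For every instance and every choice of $(k_i)$,
\[
m+\sum_iF_i-2B\ \le\ \OPT\ \le\ m+\sum_iF_i+3B .
\]
Moreover, schedules for the layers with costs at most $\hat F_i$ can be combined into a
schedule for the instance with cost at most $m+\sum_i\hat F_i+3B$.
\DDD\end{prp}

\begin{prf}
{\it Combining schedules.} Maintain the list as the concatenation of layers $0,1,2,\dots$, each
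in the order given by its own schedule. At the start of step $t$, the layers before layer $j$
contain at most $k_j$ items.

For (a), rearrange layer $j$ as its schedule prescribes and search for $r_t$. This costs at
most $1+k_j$ more than the layer pays.

For (b), move $r_t$ to the top for free. Carry out the prescribed rearrangements of the other
items of layers $j$ and $j'$. Then move $r_t$ to its place in layer $j'$, by at most $k_j$
exchanges.

For (c), move $z$ to the end of layer $i-1$, by at most $k_i$ exchanges. Hold it between the
two layers while the other items undergo the rearrangements prescribed for the three
operations. Then move it to the place it has in layer $i$ at the artificial request. This last
move costs exactly the search cost of that request.

The extra cost in step $t$ is at most $1+2k_j+\sum_{i=1}^jk_i$. Summing over $t$ proves the
last assertion, and with it the upper bound.

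\smallskip
{\it Restricting a schedule.} Let $(\pi_t)$ be optimal in \eqref{e:opt}. It has an
{\it exchange unit} $(u,\{x,y\})$ for each pair ordered differently by $\pi_{u-1}$ and $\pi_u$,
and a {\it search unit} $(u,\{r_u,y\})$ for each $y$ that precedes $r_u$ in $\pi_u$. There are
$\OPT-m$ units. Call a unit {\it internal} if its two items are in the same layer at time $u-1$,
and {\it external} otherwise.

In every layer, and for every operation generated in step $t$, use the order induced by
$\pi_t$. We charge the cost of these layer schedules to distinct units, apart from a
remainder of at most $2B$.

The search cost in (a) is the number of internal search units of step $t$. Exchanges in a
layer occur only at its first operation in a step $t$. Let $t^-$ be the previous step with an
operation in that layer, or $0$ if there is none. The layer is the same set at the times
$t^-,\dots,t-1$. So each exchanged pair has an internal exchange unit with $t^-<u\le t$. All
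the units used so far are distinct and internal.

It remains to pay for the artificial searches. Suppose that $z$ leaves $A^k$ in step $t$, where
$k=k_i$. Let $s<t$ be the last step in which $z$ was requested, or $0$ if there is none. The
times $s,\dots,t-1$ belong to one stay of $z$ in $\Lambda^k$, which ends at $t-1$ and is not idle.
If $s\ge1$, it follows that $D_s\le k$, for otherwise the stay would begin at $s$ and be idle.
In that case $\Lambda^k_{s-1}=\Lambda^k_s$ and $A^k_{s-1}=A^k_s$. Put
\[
G=\bigcup_{u=s}^{t-1}\Lambda^k_u .
\]
An item that enters $\Lambda^k$ in one of the steps $s+1,\dots,t-1$ precedes $z$ in the MTF list
at time $t-1$. Hence $G=\Lambda^k_s\cup\Lambda^k_{t-1}$, and $|G|\le2k_i$. Items of $G$ therefore
contribute at most $2k_i$ to this artificial search. Over all artificial searches, such
contributions total at most $2B$.

Let $y\notin G$ be counted in the search, so that $y$ is in layer $i$ and precedes $z$ in
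$\pi_t$. If $z$ precedes $y$ in $\pi_s$, there is an exchange unit $(u,\{y,z\})$ with $s<u\le t$.
This is always so when $s=0$, because then $z\in\Lambda^k_0$ and $y\notin\Lambda^k_0$. Otherwise
$s\ge1$, and there is a search unit $(u,\{y,z\})$ with $u=s$. Charge $y$ to such a unit. In both
cases $z\in A^k_{u-1}$ and $y\notin A^k_{u-1}$, so the unit is external.

Finally, we check that no external unit is charged twice. The unit determines $z$, as the one
of its two items whose layer has the smaller index at time $u-1$. It then determines $s$, as
the last step not later than $u$ in which $z$ is requested, or $0$. Two different artificial
requests with the same $z$ and $s$ occur in layers $i<i'$ and in steps $t<t'$. If $y$ is counted
in the first, then by \eqref{e:contained} it belongs to
$\Lambda^{k_{i'}}_{t-1}\cup\Lambda^{k_{i'}}_t$. This is contained in the set $G$ of the second,
so $y$ is not charged again. We conclude that $\sum_iF_i\le\OPT-m+2B$.
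\end{prf}

\subsection{Proof of Theorem~\ref{t:ptas}.}

Put $q=\lceil24/\varepsilon\rceil$ and $K=2^q$. For $a=0,\dots,q-1$, let $B_a$ be the value of
$B$ for the choice $k_i=2^aK^{i-1}$, $i\ge1$. Each power of $2$ occurs for exactly one $a$. So,
by \eqref{e:ST},
\[
\sum_{a=0}^{q-1}B_a=\sum_{t=1}^m\ \sum_{n\ge0;\ 2^n<D_t}2^n
\le2\sum_{t=1}^m(D_t-1)\le4\,(\OPT-m).
\]
Choose the $a$ with the least $B=B_a$. Then $6B\le\varepsilon(\OPT-m)$.

Layer $0$ has at most $K$ particles. We solve it exactly as a shortest path problem, and put
$\hat F_0=F_0$. A layer without operations has $\hat F_i=F_i=0$. To every other layer $i\ge1$
we apply Proposition~\ref{p:add}, with $L_i=2Kk_i$ and $\delta=1/(8K)$. By \eqref{e:Mi},
\[
\sum_i(\hat F_i-F_i)\le\sum_{i\ge1}\delta L_iM_i\le B .
\]
Put $V=m+\sum_i\hat F_i+3B$. Proposition~\ref{p:dec} gives a schedule of cost at most $V$, and
\[
\OPT\le V\le m+\sum_iF_i+4B\le\OPT+6B\le\OPT+\varepsilon\,(\OPT-m).
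\]

We turn to the running time. The numbers $D_t$ are found in time $O(N+m\log N)$ with a
balanced search tree, and they give the $B_a$. To generate the operations, keep the MTF list
as a doubly linked list with pointers to the positions $k_i<N$. When $D_t>k$, the item $r_t$
enters $A^k$ exactly if it has a next request, in a step $t'$ with $D_{t'}\le k$. An item leaving
$\Lambda^k$ was in $A^k$ exactly if it has not yet been requested, or its last request was in a
step $s$ with $D_s\le k$. So step $t$ takes time $O(1+j(t))$.

Only layers with $k_i<N$ have operations. For these, $\sum_iL_i=O(KN)$ and
$\sum_iM_i=O(m\log N)$, which gives the time bound for $V$. Also
$\sum_{i\ge1}L_iM_i\le8KB=O(KmN)$, and the combined schedule makes at most $V\le2mN$ paid
exchanges. This gives the time bound for the schedule. Since $1/\delta=2^{O(1/\varepsilon)}$,
the constant has the stated form.
\hfill$\Box$

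\section{Hydrodynamic limit of the optimal cost.}
\label{s:5}

We use two simple facts. Adding a request to an instance increases $\OPT$ by an amount between
$0$ and $N$. Replacing $\pi_0$ by $\tilde\pi_0$ changes $\OPT$ by at most
$d(\pi_0,\tilde\pi_0)\le N^2/2$.

\subsection{Optimal cost: Finite time.}

We prove Theorem~\ref{t:hdl}(i) in four steps.

\smallskip
{\it Step 1. Reduction to bounded rates.}
By \eqref{e:mu0} and \eqref{e:moment}, the measures $\lambda\ssN$ are tight and $w\wedge w'$ is
uniformly integrable under $\lambda\ssN\otimes\lambda\ssN$. Hence
\[
\eta(\ell):=\sup_{\rho}\iint_{w\vee w'>\ell}\bigl(1+T+T(w\wedge w')\bigr)\,\rho(dw)\rho(dw')
\to0,\qquad\ell\to\infty,
\]
where $\rho$ ranges over $\lambda$ and all the $\lambda\ssN$. Let $\OPT^\ell_N$ and $J^\ell$ refer
to the rates $w\wedge\ell$, with the requests obtained by thinning. Then
$\OPT^\ell_N\le\OPT_N$ and $J^\ell\le J$.

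In the other direction, put the items of rate greater than $\ell$ at the top, by decreasing
rate, and order the others as in an optimal schedule for the thinned requests. A pair with
$w\vee w'>\ell$ then costs at most $1+T(w\wedge w')$ in expectation. The diagonal terms of the
integral pay for the additional requests in the term $m$ of \eqref{e:opt}. So
$\E[\OPT_N-\OPT^\ell_N]\le N^2\eta(\ell)$.

Similarly, take a priority rule $Y$ for the truncated rates, and extend its probability space to
carry $W$, the additional requests, and an independent uniform variable $U$ on $[0,1]$. Use the
priority $e^{Y_t}$ if $W\le\ell$, and $-W-U$ if $W>\ell$. In a pair with $W\vee W'>\ell$, the
item behind has rate at most $1+W\wedge W'$. So $J\le J^\ell+\eta(\ell)$. We may therefore
assume that the rates are uniformly bounded. Put $\bar w=\int w\,\lambda(dw)$.

\smallskip
{\it Step 2. Reduction to independent samples.}
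Take an infinite sequence of independent copies of $(W,Y_{0-},\xi)$. Form an instance from the
first $N$, initially sorted by $Y_{0-}$. Its empirical distribution of rate and scaled rank
converges almost surely to $\mu_0$. As the space is compact, its Wasserstein distance from
$\mu\ssN_0$ tends to $0$. We can thus match the items of the two instances so that the
absolute differences of the rates sum to $o(N)$, and those of the initial ranks to $o(N^2)$,
both almost surely and in mean.

Given the matching, couple the Poisson processes so that they differ in $o(N)$ points in
expectation. The Diaconis--Graham inequality \cite{DG} states that
$d(\pi,\tilde\pi)\le\sum_x|\rk_\pi(x)-\rk_{\tilde\pi}(x)|$. By the two facts above, the optima
of the two instances differ by $o(N^2)$ in $L^1$. From now on $\OPT_N$ refers to the sampled
instance.

\smallskip
{\it Step 3. Upper bound.}
Given a priority rule, take $N$ independent copies of it, and at each request sort the list by
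priority. The expected cost is at most $N\bar wT+N(N-1)\,\mathcal C(Y)$. Therefore
\begin{equation}\label{e:upper}
\limsup_{N\to\infty}N^{-2}\,\E[\OPT_N]\le J(T).
\end{equation}

\smallskip
{\it Step 4. Lower bound.}
Divide $(0,T]$ into $S$ slots of equal length, and put $\gamma=\bar wT/S$. Almost surely, for
every $S$, each slot contains $(\gamma+o(1))N$ requests, and the empirical law of
$(c_1(x),\dots,c_S(x),\rk_{\pi_0}(x)/N)$ converges. Its limit is the joint law of the truncated
counts of $\xi$ and of $Y_{0-}$. Fix such an outcome, and put
$\underline J=\liminf N^{-2}\OPT_N\le\bar wT$.

Let $\sigma$ consist of the checkpoint orders of an optimal schedule. Pass to a subsequence
which attains $\underline J$, and along which the empirical law of
\[
\bigl(c_1(x),\dots,c_S(x),\ \rk_{\sigma_0}(x)/N,\dots,\rk_{\sigma_S}(x)/N\bigr)
\]
converges to the law of a vector $(c_1,\dots,c_S,Z_0,\dots,Z_S)$. Each $Z_s$ is uniform on
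$[0,1]$, so independent copies are almost surely not tied. It follows that
$N^{-2}\Phi(\sigma)$ converges to
\[
H=\sum_{s=1}^S\bigl(\iota_s+\E[\phi_{c_s}(Z_{s-1},Z_s)]\bigr),\qquad
\iota_s=\Prob[\,c_s=c'_s=0,\ Z_{s-1}<Z'_{s-1},\ Z_s>Z'_s\,].
\]
By Lemma~\ref{l:slot}(i), $H\le\underline J+2S\gamma^2$.

We now build a priority rule from this vector, as in Lemma~\ref{l:slot}(ii). Put
$Y_{0-}=Y_0=Z_0$, and sample $(W,\xi)$ from its conditional law given $Y_{0-}$ and the truncated
counts $c_1,\dots,c_S$. In slot $s$ write $u=Z_{s-1}$, $v=Z_s$ and $c=c_s$. Let $Y$ equal $u$
until the first request in the slot. At that request it jumps to $z=u\wedge v$ if $c=1$, and to
$z=u-1$ if $c=2$. At the end of the slot it jumps to $v$. All its values are among the atomless
variables $Z_s$ and $Z_s-1$, so this is a priority rule.

By symmetry, $\mathcal C(Y)$ is half the expected cost of a pair of independent items, where we
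count their sign changes and the searches of both. In slot $s$, the case $c=c'=0$ contributes
$\iota_s$. If the two items have $n\ge1$ and $n'\ge1$ requests, the pair costs at most $n+n'+3$.
Since $\E[n]=\gamma$, this case contributes at most $3\gamma^2$.

The two remaining cases are symmetric, so we count the case $c\ge1$, $c'=0$ with weight $1$.
Condition on the unprimed item. Before the end of the slot the pair costs $\mathbf 1\{u'<u\}$,
which has mean at most $u$. A sign change at the end has probability $\alpha+\beta$, where
\[
\alpha=\Prob[\,c'=0,\ u'<z,\ v'>v\,],\qquad \beta=\Prob[\,c'=0,\ u'>z,\ v'<v\,].
\]
Two independent items, one in each of these events, form an inverted silent pair. Hence
$\alpha\beta\le\iota_s$. Moreover
\[
|\beta-\alpha|=\bigl|\Prob[\,c'=0,\ v'<v\,]-\Prob[\,c'=0,\ u'<z\,]\bigr|\le v-(z\vee0)+\gamma .
\]
Since $u+v-(z\vee0)=\phi_c(u,v)$, we obtain
$u+\alpha+\beta\le\phi_c(u,v)+\gamma+2\sqrt{\iota_s}$. Using $\Prob[c\ge1]\le\gamma$ and summing
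over the slots,
\[
J(T)\le\mathcal C(Y)\le H+2\gamma\sqrt{SH}+4S\gamma^2 .
\]
As $S\to\infty$ we have $S\gamma^2\to0$, and so $J(T)\le\underline J$ almost surely. By bounded
convergence, $\E[(J(T)-N^{-2}\OPT_N)\vee0]\to0$. Together with \eqref{e:upper}, this proves
convergence in $L^1$.
\hfill$\Box$

\subsection{Optimal cost: Long time.}

We return to the original rates and prove Theorem~\ref{t:hdl}(ii). Put
$X_N(T)=N^{-2}\OPT_N(T)$ and $a_N(T)=\E[X_N(T)]$. If a time interval is cut in two and both parts
are started from $\pi_0$, the sum of the two optima differs from the optimum of the whole by at
most $N^2/2$. Thus $a_N$ is non-decreasing, and
\[
|a_N(T+T')-a_N(T)-a_N(T')|\le\tfrac12 .
\]
So $a_N+\frac12$ is subadditive and $a_N-\frac12$ is superadditive. Consequently
$\kappa_N=\lim_{T\to\infty}a_N(T)/T$ exists, and $|a_N(T)-\kappa_NT|\le\frac12$.

Since $a_N(T)\to J(T)$ for every $T$, the $\kappa_N$ converge to a limit $\kappa$ with
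$|J(T)-\kappa T|\le\frac12$. The number $\kappa_N$ does not depend on $\pi_0$. If $\pi_0$ sorts
the items by rate, then $\mu_0$ is determined by $\lambda$. Hence $\kappa$ depends only on
$\lambda$.

Finally, cut $(0,T_N]$ into $n=\lfloor T_N/T\rfloor$ intervals of length $T$ and a remainder. Then
\[
\E|X_N(T_N)-nJ(T)|\le n\,\E|X_N(T)-J(T)|+\frac n2+a_N(T).
\]
This gives $\limsup_N\E|X_N(T_N)/T_N-\kappa|\le1/T$, and $T$ is arbitrary.
\hfill$\Box$

\subsection{Comparison with static lists and with move-to-front.}

We do not have a closed form for $\kappa(\lambda)$. Under the assumptions of
Theorem~\ref{t:hdl}, the classical pairwise and static bounds give
\begin{equation}\label{e:bounds}
\frac12\iint\frac{ww'(w+w')}{w^2+ww'+w'^2}\,\lambda(dw)\lambda(dw')
\le\kappa(\lambda)\le\frac12\iint(w\wedge w')\,\lambda(dw)\lambda(dw'),
\end{equation}
where the first integrand is $0$ at the origin. The right side is the limiting cost per unit
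time of the best static list.

For the left side, take two items with rates $w,w'$, and cut time into intervals, each ending as
soon as both items have been requested. The last two requests for the pair in an interval are
for different items, so the pair costs at least $1$ in each interval. The mean length of an
interval is $1/w+1/w'-1/(w+w')$, the reciprocal of the integrand. Apply the renewal theorem and
sum over the pairs to bound $\kappa_N$ from below. The integrand is continuous and at most
$w\wedge w'$, so \eqref{e:moment} allows us to let $N\to\infty$.

For $\lambda$ with finite mean, the formula of \cite{HH} for the stationary cost of MTF becomes
$\iint\frac{ww'}{w+w'}\lambda(dw)\lambda(dw')$ in this normalization. When all rates equal $1$,
MTF and the static list both give $\frac12$, and \eqref{e:bounds} reads
$\frac13\le\kappa\le\frac12$.

\subsection{Case of Zipf rates.}

Let $w\ssN_i=a(N/i)^{1/b}$ with $a,b>0$, so that $\lambda$ is the Pareto law of index $b$. The left
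side of \eqref{e:moment} equals $N^{-2}\sum_i(2i-1)w\ssN_i$. This tends to
$2a\int_0^1x^{1-1/b}dx$, which is also the value of the integral for $\lambda$. So
\eqref{e:moment} holds exactly when $b>1/2$, and then $\kappa(\lambda)\le ab/(2b-1)$.
Theorem~\ref{t:hdl} therefore covers the values $b=0.61$ and $b=0.81$ reported for web rankings
in \cite{HH}, for which $\lambda$ has infinite mean. It does not cover $b\le1/2$.
Theorem~\ref{t:ptas} applies to every realization of the requests, for all $b$.

\end{document}
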